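# Minimax Exponents for Partial Derivatives of a Multivariate Variance Function When the Unknown Mean Has a Given Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax exponent, pointwise and in the supremum norm, for the partial derivatives of a Hölder variance function on $[0,1]^d$. The mean is an unknown sum of Hölder functions of $q$ variables each, for any $1\le q\le d$. The design density is bounded above and below, the errors have bounded conditional fourth moments, and $q$ and the smoothness indices are given. If the design density is known, the exponent depends on the number of distinct variables that are differentiated. Once this number reaches $2q$, the known-mean rate is attained even if the components of the mean are merely bounded. If the density is unknown and not assumed smooth, this dependence disappears and the exponent has three possible regimes. The lower bounds hold for Gaussian errors. They match the upper bounds up to logarithms in the first case, and up to $n^\varepsilon$ for every $\varepsilon>0$ in the second.

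**Keywords:** variance function; partial derivative; minimax exponent; interaction model; unknown design density

**MSC:** 62G08; 62C20; 42C40

## 1. Introduction

We observe independent and identically distributed pairs from the heteroscedastic model
$$Y_i=g(X_i)+\sqrt{r(X_i)}\,U_i,\qquad i=1,\dots,n, \tag{1}$$
where $X_i$ has density $h$ on $[0,1]^d$. The target is $\partial^m r$, with $m\in\mathbb N^d$ and $|m|=\sum_l m_l$. The case $m=0$ is included. The variance $r$ has smoothness $\beta$. The mean is unknown and has interaction order $q$:
$$g(x)=\sum_{A\subset\{1,\dots,d\},\ |A|=q} g_A(x_A), \tag{2}$$
with components of smoothness $\alpha$. Thus $q=1$ is the additive model, and $q=d$ imposes no structure.

Partial derivatives of $r$ show which covariates drive the dispersion and which of them interact, a basic question in quality control [1]. Kou and Zhang [2] estimated them by wavelets, with both $g$ and $h$ known, at the uniform almost sure rate $(\ln n/n)^{(\beta-|m|)/(2\beta+d)}$. The main difficulty in variance estimation, however, is the unknown mean [3]. On a regular grid, an unstructured mean contributes an error of order $n^{-2\alpha/d}$ [4,5]. A random design does better because it contains very close pairs [6]. Shen et al. [7] found the resulting rate for a univariate variance function. They also treated a constant variance with an additive mean, under further conditions on the design. For a constant variance, an unstructured mean and an unknown rough density, Aronow and Lopatto [8] found the exponent $2(\alpha+1)/(d+4)$ when $1<\alpha<d/4$. The upper bound is also in [9]. Related results for conditional treatment effects are in [10,11]. These results do not give the minimax exponent for a multivariate variance function, or its derivatives, under (2), which is the standard way to avoid the curse of dimensionality in the mean [12].

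We find this exponent for all $d$, $q$, $\alpha>0$ and $\beta>|m|$. Put
$$S=\{l:m_l\ge1\},\qquad c=\min\{q,(2q-|S|)_+\},\qquad \tau=1-|m|/\beta,$$
$$\lambda_0=\frac1{2+\frac d\beta},\qquad \lambda_1=\frac{2}{2+\frac{c}{2\alpha}+\frac{2q-c}{\beta}},\qquad \lambda_2=\frac{2+\frac dq(\alpha-1)_+}{2+\frac d\beta+\frac{d}{2(\alpha\wedge1)}}.$$
Under assumptions A1–A4 below, the minimax error is $n^{-\tau\lambda+o(1)}$, where $\lambda$ equals
$$\lambda_K=\min\{\lambda_0,\lambda_1\}\ \text{ for known }h,\qquad \lambda_U=\min\bigl\{\lambda_0,\max\{2\alpha/q,\lambda_2\}\bigr\}\ \text{ for unknown }h. \tag{3}$$
The known-mean rate of [2] corresponds to $\lambda_0$.

Although the smoothness of $r$ is isotropic, derivatives of equal order can have different exponents. Take $d=2$, $q=1$, $\beta=3$ and $\alpha=1/10$. For known $h$, the exponent is $1/8$ for $\partial_1\partial_2r$ and $1/11$ for $\partial_1^2r$. For unknown $h$, both fall to $1/15$.

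The hardest step is the lower bound for unknown $h$. We take three devices from [8]: a partition of unity by squares, cardinal polynomials with a cutoff, and a reweighting of the prior that cancels a normalizing constant. The new ingredient is a prior whose posterior given the design is Gaussian, up to a negligible truncation, with a covariance that we can prescribe within a large algebra of matrices. This handles overlapping interactions. It also works with Gaussian errors independent of the design, whereas the construction in [8] uses error laws that vary with $x$. Polynomials in an unknown design covariance play a related role in linear models [13].

Section 2 gives the assumptions and estimators. Section 3 proves five lemmas, and Section 4 states and proves the main theorem.

## 2. Wavelet Estimators

Let $H^s(L)$ consist of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with the highest ones Hölder continuous of exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $L\ge3$ and $0<h_-<1<h_+$.

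**A1:** $r\ge0$ and $r\in H^\beta(L)$, with $\beta>|m|$.

**A2:** $g$ has the form (2), with every $g_A\in H^\alpha(L)$.

**A3:** $h_-\le h\le h_+$.

**A4:** $\mathbb E[U\mid X]=0$, $\mathbb E[U^2\mid X]=1$ and $\mathbb E[U^4\mid X]\le L$.

Throughout, $n$ is large. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on fixed parameters. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $N$ be a power of two. Consider the functions on $[0,1]$ that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on each of $N$ equal intervals. Let $\{1\}\cup\{\Psi_j\}$ be the orthonormal multiwavelet basis of this space [14]. Then $\sum_j\Psi_j^2\lesssim N$. Let $z(x)$ be the vector of all products $\prod_{l\in A}\Psi_{j_l}(x_l)$ with $0\le|A|\le q$, and let $V$ be their span. The entries of $z$ are orthonormal, and $\sup|z|^2\asymp N^q$.

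To estimate at $x_0$, take a dyadic cube $Q\ni x_0$ of side $b$. Let $\Phi$ be the vector of tensor Legendre polynomials on $Q$ of degree at most $\lceil\beta\rceil$ in each variable. It is zero outside $Q$ and normalized by $b^{-d}\int\Phi\Phi^\top=I$. Each estimator has the form $\hat a\cdot\partial^m\Phi(x_0)$. Take disjoint subsamples $I_1,\dots,I_4$ of size $2n_0$, where $n_0=\lfloor n/8\rfloor$.

**Known density.** For $t=1,2$, let $\tilde g_t(x)=z(x)\cdot\frac1{2n_0}\sum_{i\in I_t}z(X_i)Y_i/h(X_i)$, and set
$$\hat a=\frac1{2n_0b^d}\sum_{i\in I_3}\frac{Y_i^2\,\Phi(X_i)}{h(X_i)}-b^{-d}\int\Phi\,\tilde g_1\tilde g_2. \tag{4}$$
This has the form of the estimator in [2], with $g^2$ estimated as in the theory of quadratic functionals [15].

**Unknown density.** Put $\gamma=2\ln n/(h_-n_0)$. Let $N$ be the largest power of two with $4h_+\gamma\sup|z|^2\le h_-$, so that $N^q\asymp n/\ln n$. On each of $I_1$ and $I_2$, run the averaged recursion [16]
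$$\vartheta_0=0,\qquad \vartheta_j=\vartheta_{j-1}+\gamma z(X_j)\bigl(Y_j-z(X_j)\cdot\vartheta_{j-1}\bigr),\qquad \bar\vartheta=\frac1{n_0}\sum_{j=n_0}^{2n_0-1}\vartheta_j .$$
This gives two independent fits $\hat g_1,\hat g_2$ of the form $z\cdot\bar\vartheta$. Let $R_{it}=Y_i-\hat g_t(X_i)$. Our first estimator uses double cross-fitting [17] and minimizes
$$\sum_{i\in I_3,\ X_i\in Q}\bigl(R_{i1}R_{i2}-a\cdot\Phi(X_i)\bigr)^2. \tag{5}$$
The second uses corrected close pairs, in the spirit of [8,9]. For a power of two $M\ge\max\{N,1/b\}$, it minimizes
$$\sum_{(i,j)}\Bigl((R_{i1}-R_{j1})(R_{i2}-R_{j2})-a\cdot\bigl(\Phi(X_i)+\Phi(X_j)\bigr)\Bigr)^2. \tag{6}$$
The sum is over $i\in I_3$ and $j\in I_4$ such that $X_i$ and $X_j$ lie in the same dyadic subcube of $Q$ of side $1/M$.

**Uniform version.** Divide the sample into $\lceil C\ln n\rceil$ groups of equal size. At each point of a grid of mesh $n^{-1/(1\wedge(\beta-|m|))}$, take the median of the estimates from the groups. Extend by the nearest grid point and truncate to $[-L,L]$.

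## 3. Five Lemmas

The first two lemmas serve the upper bounds. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(h)$. Write $\Pi g=z\cdot\vartheta^*$ and $e=g-\Pi g$.

**Lemma 1.** *Under A2 and A3, $\|e\|_\infty\lesssim N^{-\alpha}$. If $x,y$ lie in the same grid cell of side $1/N$, then $|e(x)-e(y)|\lesssim N^{-\alpha}(N|x-y|)^{\alpha\wedge1}$.*

**Proof.** We first show that $\Pi$ is bounded on $L^\infty$, uniformly in $N$ and $h$. Let $|f|\le1$ and $v=\Pi f$. For $T\subset\{1,\dots,d\}$, a $T$-slab $R$ is obtained by restricting each coordinate in $T$ to one grid interval. Let $\|\cdot\|_R$ be the $L^2$ norm for the uniform probability on $R$. We prove $\|v\|_R\lesssim1$ by induction on $|T|$.

Let $\mathcal I_l$ integrate out $x_l$, and put $v'=\prod_{l\in T}(I-\mathcal I_l)v$. Then $v-v'$ is a signed sum of averages of $v$ over nonempty subsets of $T$. Jensen's inequality and the induction hypothesis give $\|v-v'\|_R\lesssim1$. For $T=\emptyset$ this difference is zero.

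Every basis function occurring in $v'$ involves all the variables in $T$, so $\mathbf 1_Rv'\in V$. Hence $\int_R(f-v)v'h=0$, and
$$h_-\|v'\|_R^2\le h_+\bigl(1+\|v-v'\|_R\bigr)\|v'\|_R .$$
This completes the induction. When $|T|=d$, $v$ is a polynomial of bounded degree on $R$, so $\|v\|_\infty\lesssim1$.

Piecewise Taylor expansion of the components of $g$ gives $g_N\in V$ such that $g-g_N$ satisfies both asserted bounds. Now $e=(g-g_N)-\Pi(g-g_N)$. On each cell, the last term is a polynomial of size $O(N^{-\alpha})$, so its gradient is $O(N^{1-\alpha})$. □

**Lemma 2.** *Under A1–A4, $D=\bar\vartheta-\vartheta^*$ satisfies $\|\mathbb E DD^\top\|\lesssim1/n$.*

**Proof.** Let $G=\int zz^\top h$, so that $h_-I\preceq G\preceq h_+I$. The errors $d_j=\vartheta_j-\vartheta^*$ satisfy $d_j=(I-\gamma G)d_{j-1}+\gamma\zeta_j$ with martingale differences $\zeta_j$. Put $s_j=\|\mathbb E d_jd_j^\top\|$. By Lemma 1, $\mathbb E[(Y-\Pi g(X))^2\mid X]\le C$. Therefore
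$$\|\mathbb E\zeta_j\zeta_j^\top\|\le2h_+\bigl(C+s_{j-1}\sup|z|^2\bigr).$$
The choice of $N$ gives $s_j\le(1-\gamma h_-/2)s_{j-1}+C\gamma^2$. Since $s_0\lesssim1$, for $j\ge n_0$ we get $s_j\lesssim\gamma$ and $\|\mathbb E\zeta_{j+1}\zeta_{j+1}^\top\|\lesssim1$. Summing the recursion yields
$$GD=\frac{d_{n_0}-d_{2n_0}}{\gamma n_0}+\frac1{n_0}\sum_{j=n_0+1}^{2n_0}\zeta_j .$$
Its second moment in any unit direction is $O(\gamma^{-1}n^{-2}+n^{-1})=O(1/n)$. □

The other three lemmas serve the lower bound for unknown $h$. In them, $N$ and $T\ge0$ are any integers with $N\ge n^{1/q+\varepsilon}$ and $N2^T\le n^C$, for a fixed $\varepsilon>0$. Put $p=\min\{d,2q\}$. Fix coordinate sets $A,B$ of size $q$ with $|A\cup B|=p$, and an integer $k>1/(q\varepsilon)$. Every definition made for $A$ is also made for $B$.

Let $\pi_t(x)=\lfloor2^tNx_A\rfloor\in\mathbb Z^A$. Distinct points $x,y$ are *$A$-neighbours* if $|\pi_0(x)-\pi_0(y)|_\infty\le1$. The *name* of $x$ is $\lfloor n^3x_1\rfloor$. Let $\mathcal E$ be the event that the design points have distinct names, and that each has fewer than $k$ neighbours of each kind. Uniformly over densities bounded by $h_+$,
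$$\mathbb P(\mathcal E^c)\lesssim n^{-1}+n(nN^{-q})^k\to0 .$$

We next describe the matrices that our prior can produce. The following functions on $[0,1]^d$ are deterministic and measurable, with dimensions at most $n^C$.

- A *port* is a vector function $u$ with $\sum_\nu|u_\nu(y)|\le1$ for all $y$, and $\int|u_\nu|\le1/n$ for all $\nu$.
- A *link* is a matrix function $\Omega$ with $\sum_{\nu,\nu'}|\Omega_{\nu\nu'}(y)|\le1$ for all $y$, such that every absolute row sum and column sum has integral at most $1/n$. We write $\bar\Omega=\sum_i\Omega(X_i)$.

A *word* of length $s\ge0$ is an $n\times n$ matrix with entries $u(X_i)^\top\bar\Omega_1\cdots\bar\Omega_s\,u'(X_j)$, for ports $u,u'$ and links $\Omega_1,\dots,\Omega_s$. A family of matrices is *admissible* if, for each $\eta>0$, there is a fixed $s$ such that every member equals, on $\mathcal E$, $n^\eta$ times a word of length $s$.

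A kernel is *simple on the grid $\pi_t$*, for $t\le T+1$, if it is a sum of at most $(\ln n)^C$ terms
$$f_1(x)f_2(y)\mathbf 1\{\pi_t(y)=\pi_t(x)+o\},\qquad |f_1|,|f_2|\le1,\quad o\in\mathbb Z^A .$$
The product of two simple kernels on the same grid is simple.

**Lemma 3.** *Admissibility is preserved by transposition, by products of boundedly many factors, and by sums of at most $(\ln n)^C$ terms with bounded coefficients. The matrices $\operatorname{diag}(f(X_i))$ with $|f|\le1$ are admissible. So are the matrices $\operatorname{diag}\bigl(\sum_jf(X_i,X_j)\bigr)$ with $f$ simple.*

**Proof.** If $u,u'$ are ports, then $u'u^\top$ is a link. Hence products and transposes of words are words. The indicator vector of the name is a port, so on $\mathcal E$ the matrices $\operatorname{diag}(f(X_i))$ are words. In particular $I$ is a word, and words can be padded to a common length $s$. A combination of $J$ such words with coefficients in $[-1,1]$ is $J^{s+2}$ times a word: stack the ports, take direct sums of the links, and divide each by $J$. This proves the first two assertions.

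For the last, it suffices to treat
$$\mathsf D=\operatorname{diag}\Bigl(\sum_jf_2(X_j)\mathbf 1\{\pi_t(X_j)=\pi_t(X_i)+o\}\Bigr).$$
We use fingerprints modulo primes, as in [18]. Fix an integer $R>3k^2/\eta$ and distinct primes $p_1,\dots,p_R\in[n^\eta,Cn^\eta]$. Let $u_\ell(x)$ be the indicator vector of the pair $(\pi_t(x),\ \text{name}(x)\bmod p_\ell)$. It is a port, so $W_\ell=[u_\ell(X_i)\cdot u_\ell(X_j)]$ is a word.

Let $\Omega_\ell(y)$ be the diagonal matrix with entry $f_2(y)/p_\ell$ at each of the $p_\ell$ pairs whose first component is $\pi_t(y)-o$, and zero elsewhere. It is a link, and
$$(W_\ell\mathsf D)_{ij}=p_\ell\,u_\ell(X_i)^\top\bar\Omega_\ell\,u_\ell(X_j).$$

Two distinct names agree modulo at most $3/\eta$ of the primes, and each cell of $\pi_t$ holds at most $k$ points. So for each cell, some $W_\ell$ is the identity on the corresponding block. All the $W_\ell$ are block diagonal, hence $\prod_\ell(I-W_\ell)=0$. Expand this product and multiply by $\mathsf D$ on the right. This writes $\mathsf D$ as a signed sum of boundedly many products $W_{\ell_1}\cdots W_{\ell_j}\mathsf D$. Thus $\mathsf D$ is $Cn^\eta$ times a word of fixed length. Since $\eta$ is arbitrary, the claim follows. □

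Fix a smooth $\varphi$ supported in $(-1,1)$ with $\sum_{\nu\in\mathbb Z}\varphi^2(\cdot-\nu)=1$. For any coordinate set $A$, put
$$\varphi_{A,\nu}(x)=\prod_{l\in A}\varphi(2Nx_l-\nu_l),\qquad K_A(x,y)=\sum_{\nu\in\mathbb Z^A}\varphi_{A,\nu}(x)\varphi_{A,\nu}(y). \tag{7}$$
Then $K_A(x,x)=1$, $|K_A|\le1$, and $K_A(x,y)=0$ unless $|x_A-y_A|_\infty<1/N$.

A *feature vector* is a concatenation of boundedly many vectors $(f(2Nx_A-\nu))_\nu$ or $(f(2Nx_B-\nu))_\nu$, where each $f$ is a fixed smooth function of compact support. Fix $0<\sigma<p/2$. Let $\psi$ be measurable, with $|\psi|\le1$, and zero outside a set of volume $v$. Put $D_\psi=\operatorname{diag}(\psi(X_i))$.

**Lemma 4.** *There are a fixed $s\ge1$, links $\Omega_1,\dots,\Omega_s$, feature vectors $a,a'$ and a number $\Gamma\asymp4^Tn^\varepsilon$ with the following property. The matrix*
$$\Delta=\bigl[\Gamma\,a(X_i)^\top\bar\Omega_1\cdots\bar\Omega_s\,a'(X_j)\bigr]_{i,j}$$
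*is symmetric on $\mathcal E$, and uniformly over densities bounded by $h_+$,*
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\|\Delta-D_\psi\|_F^2\bigr]\lesssim1+n^2vN^{-p}4^{-\sigma T}.$$

**Proof.** We work on $\mathcal E$ and construct functions $F_i$ with $F_i(X_j)\approx\mathbf 1\{i=j\}$ for most $i$. An error is *negligible* if it is smaller than every negative power of $n$.

*Step 1: interpolation within one block.* For $A$-neighbours $x,y$, let the level $t_A(x,y)$ be the largest $t$ with $|\pi_t(x)-\pi_t(y)|_\infty\le1$. Whether two points are neighbours of level $t$ is determined by $o=\pi_{t+1}(y)-\pi_{t+1}(x)$ and the parity of $\pi_{t+1}(x)$. It forces $2\le|o|_\infty\le3$. So the indicator of level $t$ is simple on the grid $\pi_{t+1}$.

Choose $l=l(o)$ with $|o_l|\ge2$. With braces denoting fractional parts, put $f_1(x)=\{2^{t+1}Nx_l\}-\frac12$ and $f_2(y)=o_l+f_1(y)$. Then
$$2^{t+1}N(y_l-x_l)=f_2(y)-f_1(x),\qquad |f_1|\le\tfrac12,\qquad |f_2|\ge\tfrac32 .$$
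On pairs of level $t$, let $w_t(x,y)$ be the $l$th unit vector times $\sum_{0\le j<\ln^2n}f_1(x)^j/f_2(y)^{j+1}$. Let it be zero on other pairs. Its components are simple. On pairs of level $t$, $2^{t+1}N(y-x)\cdot w_t(x,y)=1$ up to a negligible error.

Write $t_{ij}=t_A(X_i,X_j)$. Call $i$ *$A$-cheap* if the sum of $t_{ij}$ over its $A$-neighbours is at most $T$. For such $i$, set
$$P_i(x)=\prod_{j:\ A\text{-neighbour of }i}\bigl(1-2^{t_{ij}+1}N(x-X_i)\cdot w_{t_{ij}}(X_i,X_j)\bigr).$$
Otherwise set $P_i=0$. Let $F_i^A(x)=K_A(x,X_i)P_i(x)$. For $A$-cheap $i$, $F_i^A(X_j)=\mathbf 1\{i=j\}$ up to a negligible error.

Let $n_i<k$ be the number of $A$-neighbours of $i$. For every $i$,
$$P_i(x)=\sum_{\ell<k}\frac{\mathbf 1\{n_i=\ell\}}{\ell!}\sum_{t_1+\dots+t_\ell\le T}\ \sum_{\substack{j_1,\dots,j_\ell\\ \text{distinct}}}\ \prod_{\iota=1}^\ell\mathbf 1\{t_{ij_\iota}=t_\iota\}\bigl(1-2^{t_\iota+1}N(x-X_i)\cdot w_{t_\iota}(X_i,X_{j_\iota})\bigr),$$
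where the level indicators vanish for non-neighbours. The factor $\mathbf 1\{n_i=\ell\}$ is a fixed polynomial in $n_i$, and $\operatorname{diag}(n_i)$ is admissible. There are at most $(\ln n)^C$ level sequences. By inclusion–exclusion, each sum of a product of kernels over distinct indices is a fixed polynomial in sums $\sum_jf(X_i,X_j)$ with $f$ simple. Here products of kernels of different levels vanish.

Write $P_i(x)=\sum_{|\kappa|<k}c_{\kappa,i}\,(2N(x-X_i)_A)^\kappa$. By Lemma 3, each $2^{-T}\operatorname{diag}(c_{\kappa,i})$ is admissible. The constant terms carry no powers of two, so $C_A=\operatorname{diag}(c_{0,i})$ is itself admissible. It is the diagonal indicator of the $A$-cheap points.

*Step 2: alternation between the blocks.* Let $A_1,A_2,\dots$ be the sequence $A,B,A,B,\dots$. Define the row vector $\mathbf k_\ell(x)=(K_{A_\ell}(x,X_j))_j$ and the matrix $E_\ell=I-[K_{A_\ell}(X_i,X_j)]$. Each $E_\ell$ is admissible, has zero diagonal, and has bounded operator norm. Put
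$$F^*(x)=\sum_{\ell=1}^k\mathbf k_\ell(x)E_{\ell-1}\cdots E_1 .$$
By telescoping, the matrix with rows $F^*(X_j)$ is $I-E_k\cdots E_1$. Its $i$th column is the $i$th unit vector unless $i$ starts an *alternating walk* $i=i_0,i_1,\dots,i_k$, in which $i_{\ell-1}$ and $i_\ell$ are $A_\ell$-neighbours. Define the row vector
$$F(x)=F^A(x)+F^B(x)(I-C_A)+F^*(x)(I-C_A)(I-C_B),$$
and set $\Delta_{ij}=F(X_i)D_\psi F(X_j)^\top$.

In each term of (7), expand $2N(x-X_i)_A=(2Nx_A-\nu)-(2NX_{i,A}-\nu)$. This writes $F(x)$ as $2^T$ times a sum of boundedly many terms $a(x)^\top[u(X_1),\dots,u(X_n)]\,\mathsf M$. Here $a$ is a feature vector, $u$ is a port and $\mathsf M$ is admissible. Every product $\mathsf MD_\psi\mathsf M'^\top$ is $n^\varepsilon$ times a word. The adjacent ports combine into links, and taking direct sums gives the asserted form of $\Delta$.

*Step 3: the exceptional points.* Call $i$ *bad* if it is neither $A$-cheap nor $B$-cheap and starts an alternating walk. Let $n_{\rm bad}$ count the bad $i$ with $\psi(X_i)\ne0$. Up to a negligible error, $\Delta-D_\psi$ has bounded operator norm and rank at most $2n_{\rm bad}$. It remains to bound $\mathbb En_{\rm bad}$.

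Condition on $X_i=x$ and put $\omega(y)=2^{\sigma(t_A(x,y)+t_B(x,y))}$, now counting the level of a non-neighbour as zero. In any grid cell of side $1/N$, the set $\{t_A\ge t,\ t_B\ge t'\}$ has relative volume at most
$$C\,2^{-t|A\setminus B|-t'|B\setminus A|-\max(t,t')|A\cap B|}\le C\,2^{-(t+t')p/2}.$$
Since $\sigma<p/2$, the average of $\omega$ over every cell is bounded. Its integral over the neighbours of any point is therefore $O(N^{-q})$. Its integral over the points that are $A$-neighbours of one given point and $B$-neighbours of another, possibly the same, is $O(N^{-p})$. Also $\mathbb E\omega(X_j)\le1+CN^{-q}$. We have
$$\mathbf 1\{i\text{ bad}\}\le4^{-\sigma T}\,\mathbf 1\{i\text{ starts an alternating walk}\}\prod_{j\ne i}\omega(X_j).$$

Take a union bound over walks, stopped at their first repeated index, and integrate the points in reverse order. Self-avoiding walks contribute $O((nN^{-q})^k)=O(1/n)$. Suppose the first repetition occurs at step $\ell\ge2$. Then $i_{\ell-1}$ has both an $A$-neighbour and a $B$-neighbour among the earlier points. Such walks contribute $O((nN^{-q})^{\ell-2}nN^{-p})$. The points outside the walk contribute a factor of at most $(1+CN^{-q})^n\lesssim1$. Hence
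$$\mathbb En_{\rm bad}\lesssim nv\,4^{-\sigma T}(n^{-1}+nN^{-p}).\qquad\square$$

We will use a consequence of Pinsker's inequality and the Gaussian entropy formula: if $\Sigma_\pm\succeq I/2$, then
$$\mathrm{TV}\bigl(\mathcal N(0,\Sigma_+),\mathcal N(0,\Sigma_-)\bigr)\lesssim\|\Sigma_+-\Sigma_-\|_F. \tag{8}$$

**Lemma 5.** *Suppose that $0<\theta\le N^{-2\alpha}4^{-T}n^{-3\varepsilon}$ and $\theta^2n^2vN^{-p}4^{-\sigma T}\to0$. Let the errors be standard Gaussian and independent of the design. There are two priors on pairs $(g,h)$ satisfying A2 and A3 such that the sample laws, with $r=1$ under the first and $r=1+\theta\psi$ under the second, have total variation distance tending to zero.*

**Proof.** Take the objects of Lemma 4. Put $\rho=n^{-\varepsilon/s}$ and fix an integer $J>\max\{s,2s/\varepsilon\}$. Choose constants $\omega_1,\dots,\omega_J$ solving the Vandermonde system
$$\sum_{j=1}^J\omega_jj^\ell=\mathbf 1\{\ell=s\},\qquad 0\le\ell<J .$$
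Let $\xi=(\xi^j_\ell)_{1\le j\le J,\,0\le\ell\le s}$ be vectors whose dimensions match the links. Define
$$H_\xi(y)=\exp\Bigl(\rho\sum_{j=1}^Jj\sum_{\ell=1}^s(\xi^j_{\ell-1})^\top\Omega_\ell(y)\xi^j_\ell\Bigr),\qquad Z_\xi=\int H_\xi,\qquad h_\xi=H_\xi/Z_\xi,$$
$$g_\pm(x)=\delta\sum_{j=1}^J|\omega_j|^{1/2}\bigl(a(x)\cdot\xi_0^j\pm\operatorname{sgn}(\omega_j)\,a'(x)\cdot\xi_s^j\bigr),\qquad \delta^2=\frac{\theta\Gamma}{4\rho^s}.$$
Under both hypotheses, give $\xi$ the density proportional to
$$Z_\xi^n\,e^{-|\xi|^2/2}\,\mathbf 1\{|\xi|_\infty\le\ln n\}.$$
On its support, $|\ln H_\xi|\lesssim\rho\ln^2n\to0$, so A3 holds. Also $\delta^2\lesssim N^{-2\alpha}n^{-\varepsilon}$. The components of $g_\pm$ thus have Hölder norm $O(\delta N^\alpha\ln n)=o(1)$, so A2 holds. Pair $g_+$ with $r=1$, and $g_-$ with $r=1+\theta\psi$.

The design has the same law under both hypotheses. This law is a mixture of product laws with marginal densities at most $h_+$. Under each product law, an absolute row or column sum of $\bar\Omega_\ell$ is bounded by a sum of independent $[0,1]$ variables of total mean at most $h_+$. By Chernoff's bound, the event $\mathcal E'=\mathcal E\cap\{\max_\ell\|\bar\Omega_\ell\|\le\ln n\}$ has probability tending to one.

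Let $\mathsf S$ be the symmetric block tridiagonal matrix with zero diagonal blocks and with $\bar\Omega_\ell$ in position $(\ell-1,\ell)$. The factor $Z_\xi^n$ cancels in the joint density of $\xi$ and the design. Given a design in $\mathcal E'$, the law of $\xi$ is therefore that of independent vectors
$$\xi^j\sim\mathcal N\bigl(0,(I-j\rho\mathsf S)^{-1}\bigr),$$
conditioned on $|\xi|_\infty\le\ln n$. Since $\|j\rho\mathsf S\|\le1/2$ and the dimension is at most $n^C$, removing this conditioning costs $o(1)$ in total variation. The responses then have laws $\mathcal N(0,\Sigma_\pm)$ with $\Sigma_\pm\succeq I/2$.

The $(0,s)$ block of $\mathsf S^s$ is $\bar\Omega_1\cdots\bar\Omega_s$. The Neumann series gives, in operator norm,
$$\sum_j\omega_j\bigl[(I-j\rho\mathsf S)^{-1}\bigr]_{0,s}=\rho^s\bar\Omega_1\cdots\bar\Omega_s+O\bigl((\rho\ln n)^J\bigr).$$
Only the cross terms differ between the covariances of $g_+$ and $g_-$. Feature vectors are bounded and $\Delta$ is symmetric, so
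$$\|\Sigma_+-\Sigma_--\theta(\Delta-D_\psi)\|_F\lesssim n(\rho\ln n)^J\to0 .$$
Apply (8), integrate over the design, and use Lemma 4. □

## 4. Main Theorem

**Theorem 1.** *Let $1\le q\le d$, $\alpha>0$, $\beta>|m|$ and $x_0\in[0,1]^d$. Consider model (1) under A1–A4, with $\lambda_K$ and $\lambda_U$ given by (3). The following statements hold for all large $n$.*

*(i) Let $h$ be any known density satisfying A3. There is an estimator such that, under every law in the model, with probability at least $1-n^{-2}$,*
$$\sup_x\bigl|\widehat{\partial^mr}(x)-\partial^mr(x)\bigr|\lesssim(\ln n/n)^{\tau\lambda_K}.$$
*Conversely, every estimator of $\partial^mr(x_0)$ has, under some law in the model, error at least $n^{-\tau\lambda_K}(\ln n)^{-C}$ with probability at least $1/4$.*

*(ii) Let $h$ be unknown. There is an estimator such that, under every law in the model, with probability at least $1-n^{-2}$,*
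$$\sup_x\bigl|\widehat{\partial^mr}(x)-\partial^mr(x)\bigr|\lesssim n^{-\tau\lambda_U}(\ln n)^C.$$
*Conversely, for each fixed $\varepsilon>0$, every estimator of $\partial^mr(x_0)$ has, under some law in the model, error at least $n^{-\tau\lambda_U-\varepsilon}$ with probability at least $1/4$.*

*(iii) If $h$ is known and $|S|\ge2q$, then $\lambda_K=\lambda_0$. In this case the upper bound in (i) holds even if the components $g_A$ are only measurable and bounded by $L$.*

*Both lower bounds hold with standard Gaussian errors independent of the design.*

**Remark 1.** By the Borel–Cantelli lemma, the upper bounds are almost sure rates. Since the estimators are truncated, they also bound the expected supremum error.

**Remark 2.** The known-mean exponent is attainable exactly when
$$\alpha\ge\frac{c\beta}{4\beta+4(d-q)+2c}\quad(h\text{ known}),\qquad \alpha\ge\frac{q\beta}{4\beta+2d}\quad(h\text{ unknown}).$$
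These thresholds agree only when $q=d$. The first decreases with each additional differentiated variable between $q$ and $2q$.

**Remark 3.** Below the second threshold, $\lambda_U=2\alpha/q$ if $d+4\alpha+2\alpha d/\beta\ge2q$, and $\lambda_U=\lambda_2$ otherwise. For $d=q=1$ and $m=0$, (3) gives the exponent of [7]. Formally setting $q=d$ and $\beta=\infty$ in $\lambda_2$ gives the exponents of [8].

**Proof.** For the upper bounds, it suffices to bound the error at each point with probability at least $3/4$. Hoeffding's inequality for the medians and a union bound over the grid then give the uniform statements, with $n$ replaced by the group size, which is of order $n/\ln n$. Passing to the nearest grid point adds $O(1/n)$.

**Proof of the upper bound in (i).** Take $b\asymp n^{-\lambda_K/\beta}$ and $N\asymp\max\{1/b,n^{\lambda_K/(2\alpha)}\}$, with $N\ge1/b$. Put $\kappa(y)=b^{-d}\Phi(y)\cdot\partial^m\Phi(x_0)$. The estimator obtained from (4) is
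$$\frac1{2n_0}\sum_{i\in I_3}\frac{\kappa(X_i)Y_i^2}{h(X_i)}-\int\kappa\tilde g_1\tilde g_2 .$$
We have $\kappa(y)=\prod_l\kappa_l(y_l)$, with $|\kappa_l|\lesssim b^{-1-m_l}$ and $\int\kappa_l=\mathbf 1\{m_l=0\}$. Polynomial reproduction gives $\int\kappa r=\partial^mr(x_0)+O(b^{\beta-|m|})$.

Let $P$ be the Lebesgue projection onto all tensor piecewise polynomials on the grid of mesh $1/N$, of the degree used in $V$. It maps functions of $x_A$ to functions of $x_A$, so $Pg\in V$ and $\mathbb E\tilde g_t=Pg$. Put $e_0=g-Pg$, which is $O(N^{-\alpha})$. With $g_N$ as in Lemma 1, the product $\kappa g_N$ lies in the range of $P$. The bias due to the mean is thus
$$\int\kappa\bigl(g^2-(Pg)^2\bigr)=2\int\kappa e_0(g-g_N)-\int\kappa e_0^2=O(b^{-|m|}N^{-2\alpha}). \tag{9}$$

The coefficient errors $D_1,D_2$ of $\tilde g_1,\tilde g_2$ are independent and satisfy $\|\mathbb ED_tD_t^\top\|\lesssim1/n$. For any two such vectors, Bessel's inequality and independence give
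$$\mathbb E\Bigl(D_t\cdot\int fz\Bigr)^2\lesssim\frac{\|f\|_2^2}n,\qquad \mathbb E(D_1^\top WD_2)^2\lesssim\frac{\|W\|_F^2}{n^2}. \tag{10}$$
The variance of the estimator is therefore $O(b^{-2|m|}/(nb^d)+\|W\|_F^2/n^2)$, where $W=\int\kappa zz^\top$.

The block of $W$ indexed by coordinate sets $(A,B)$ is a tensor product over the coordinates. In its squared Frobenius norm, coordinate $l$ contributes

- $\mathbf 1\{m_l=0\}$ if $l\notin A\cup B$;
- $O(b^{-1-2m_l})$ if $l$ lies in exactly one of the two sets;
- $O(Nb^{-1-2m_l})$ if $l\in A\cap B$.

The block vanishes unless $S\subset A\cup B$, and this inclusion forces $|A\cap B|\le c$. Since $|A\cup B|\le2q-|A\cap B|$, we obtain $\|W\|_F^2\lesssim b^{-2|m|-2q}(Nb)^c$. The mean squared error is at most a constant times
$$b^{-2|m|}\Bigl(b^{2\beta}+N^{-4\alpha}+\frac1{nb^d}+\frac{(Nb)^c}{n^2b^{2q}}\Bigr)\lesssim n^{-2\tau\lambda_K}.$$
Chebyshev's inequality gives the pointwise bound.

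**Proof of (iii).** Here $c=0$, so $\lambda_1>\lambda_0$. Take $N=1/b$. If $S\not\subset A\cup B$, both $\int\kappa g_Ag_B$ and $\int\kappa(Pg_A)(Pg_B)$ vanish. Otherwise $A$ and $B$ are disjoint. Both integrals then factor into linear functionals that $P$ leaves unchanged. So the left side of (9) is zero. The variance bound used only the boundedness of $g$ and $Pg$.

**Proof of the upper bound in (ii).** Put $\lambda_*=\max\{2\alpha/q,\lambda_2\}$, and define $\mu$ by $\lambda_*=2(\alpha\wedge1)\mu+2(\alpha-1)_+/q$. Then
$$\mu\ge1/q,\qquad (2+d/\beta)\lambda_*+d\mu\ge2, \tag{11}$$
with equality in the second relation if $\lambda_*=\lambda_2$. Take $b\asymp n^{-\lambda_U/\beta}$, so that $(nb^d)^{-1}\lesssim b^{2\beta}$. Let $a\cdot\Phi$ be the Taylor polynomial of $r$ at $x_0$ on $Q$. It suffices to prove that $|\hat a-a|\lesssim b^\beta(\ln n)^C$ with probability at least $3/4$.

Write $\hat g_t-g=z\cdot D_t-e$. By Lemma 2, (10) holds for these $D_t$, and $\sup_x\mathbb E\hat g_t(x)^2\lesssim1$. By the independence of the two fits and A4, the residual products in (5) and (6) have bounded second moments given the design points at which they are evaluated.

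*Case $\lambda_*=2\alpha/q$.* Use (5). After division by $2n_0b^d$, the normal equations read $\hat G(\hat a-a)=\zeta$, with $\mathbb E\hat G\succeq h_-I$. The entries of $\hat G$ have variance $O((nb^d)^{-1})$. The same bound holds for the expected conditional variance of $\zeta$ given $I_1,I_2$. Each coordinate of the conditional mean of $\zeta$ equals
$$O(b^\beta)+\int f\,(z\cdot D_1-e)(z\cdot D_2-e),\qquad |f|\lesssim b^{-d}\mathbf 1_Q .$$
The term in $e^2$ is $O(N^{-2\alpha})=O(b^\beta(\ln n)^C)$ by Lemma 1. The linear terms have second moment $O((nb^d)^{-1})$ by (10). The last term is $D_1^\top WD_2$, where $-W_0\preceq W\preceq W_0$ and $W_0=Cb^{-d}\int_Qzz^\top$. Hence
$$\|W\|_F^2\le\|W_0\|_F^2\le\|W_0\|\operatorname{tr}W_0\lesssim b^{-d}N^q\lesssim nb^{-d}. \tag{12}$$
By (10), this term also has second moment $O((nb^d)^{-1})$. Chebyshev's inequality completes this case.

*Case $\lambda_*=\lambda_2>2\alpha/q$.* Here (11) gives $\lambda_2<\lambda_0$, so $\lambda_U=\lambda_2$. Use (6) with $M\asymp\max\{n^\mu,1/b\}$, and multiply the normal equations by $M^db^{-d}(2n_0)^{-2}$. For a subcube $R$ and any $f$,
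$$M^d\iint_{R^2}(f(x)+f(y))^2\ge2\int_Rf^2 .$$
Thus $\mathbb E\hat G\succeq2h_-^2I$.

Given $I_1,I_2$, the entries of $\hat G$ and $\zeta$ are two-sample U-statistics. Their kernels have expected square $O(M^db^{-d})$. A given subcube has probability $O(M^{-d})$, so by the Cauchy–Schwarz inequality their first-order projections have expected square $O(b^{-d})$. The expected conditional variances are therefore
$$O\Bigl(\frac1{nb^d}+\frac{M^d}{n^2b^d}\Bigr)=O(b^{2\beta}),$$
by the equality in (11).

Write $[u]=u(x)-u(y)$. Each coordinate of the conditional mean of $\zeta$ is
$$O(b^\beta)+\iint f(x,y)\,[z\cdot D_1-e]\,[z\cdot D_2-e]\,dx\,dy .$$
Here $f$ is symmetric, is supported on pairs in a common subcube, and satisfies $\int|f(x,y)|\,dy\lesssim b^{-d}\mathbf 1_Q(x)$. The linear terms are bounded by (10) as before. Since $[z][z]^\top\preceq2z(x)z(x)^\top+2z(y)z(y)^\top$, the bound (12) applies to the bilinear term. By Lemma 1, the remaining term is
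$$O\bigl(N^{-2(\alpha-1)_+}M^{-2(\alpha\wedge1)}\bigr)=O\bigl(n^{-\lambda_2}(\ln n)^C\bigr).$$
Chebyshev's inequality again gives the claim.

**Proof of the lower bound in (i).** From now on the errors are standard Gaussian. Fix a smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(t)=e^t/2$ near zero. Put $\psi_A(x)=\prod_{l\in A}\chi((x_l-x_{0,l})/b)$ and $\psi=\psi_{\{1,\dots,d\}}$. Let $c_0>0$ be a small constant. By Le Cam's argument, two mixtures at total variation distance at most $1/2$ force an error of half their separation with probability at least $1/4$.

First take $g=0$, and compare $r=1$ with $r=1+c_0b^\beta\psi$ for $b=n^{-\lambda_0/\beta}$. The Kullback–Leibler divergence is $O(c_0^2)$, and the separation is of order $n^{-\tau\lambda_0}$. This bound applies in both (i) and (ii).

Now let $\lambda_1<\lambda_0$. This implies $c\ge1$ and $\beta>2\alpha$. Since $2q-c=\max\{q,|S|\}\le d$, we can choose $A,B$ of size $q$ with $|A\cap B|=c$ and $S\subset A\cup B$. For a large constant $C_1$, put
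$$b^\beta=n^{-\lambda_1}(\ln n)^{-C_1},\qquad \delta^2=c_0b^\beta,\qquad N=\lfloor(\delta\ln^2n)^{-1/\alpha}\rfloor .$$
Then $Nb\to\infty$. With independent standard Gaussian variables $\xi_\nu$, define
$$g_\pm=\delta(\psi_A\pm\psi_B)\sum_\nu\xi_\nu\varphi_{A\cap B,\nu},\qquad r_\pm=1\mp2\delta^2\psi_A\psi_B .$$
Assumption A1 holds. Assumption A2 holds when $\max|\xi_\nu|\le\ln n$, and conditioning on this event costs $o(1)$ in total variation.

Without that conditioning, the responses given the design are centred Gaussian. Their covariance matrices $\Sigma_\pm$ have equal diagonals. For $i\ne j$,
$$(\Sigma_+-\Sigma_-)_{ij}=2\delta^2K_{A\cap B}(X_i,X_j)\bigl(\psi_A(X_i)\psi_B(X_j)+\psi_B(X_i)\psi_A(X_j)\bigr).$$
This entry is nonzero with probability $O(b^{2q-c}N^{-c})$. Hence
$$\mathbb E\|\Sigma_+-\Sigma_-\|_F^2\lesssim n^2\delta^4b^{2q-c}N^{-c}\lesssim n^2b^{2\beta/\lambda_1}(\ln n)^{2c/\alpha}\to0 .$$
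By (8), the total variation distance tends to zero. Because $S\subset A\cup B$, we have $|\partial^m(r_+-r_-)(x_0)|\asymp b^{\beta-|m|}$. This proves the bound.

**Proof of the lower bound in (ii).** We already have the bound $n^{-\tau\lambda_0}$, so it remains to treat $\lambda_*$. Choose
$$(N,T)=\begin{cases}\bigl(\lceil n^{\mu+\varepsilon}\rceil,\ 0\bigr),&\alpha\le1,\\[2pt] \bigl(\lceil n^{1/q+\varepsilon}\rceil,\ \lfloor(\mu-1/q)\log_2n\rfloor\bigr),&\alpha>1.\end{cases}$$
In both cases $N^{-2\alpha}4^{-T}\asymp n^{-\lambda_*-2\alpha\varepsilon}$. For $\sigma$ close enough to $p/2$, we also have $N^{-p}4^{-\sigma T}\lesssim n^{-p\mu}$.

Put $b^\beta=n^{-\lambda_*-(2\alpha+4)\varepsilon}$ and $\theta=c_0b^\beta$, and use the bump $\psi$, for which $v\lesssim b^d$. Then $1+\theta\psi$ satisfies A1, and the first condition of Lemma 5 holds. For the second,
$$\theta^2n^2vN^{-p}4^{-\sigma T}\lesssim b^{2\beta+d}\,n^{2-p\mu}\to0 .$$
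The limit follows from the first relation in (11) when $p=2q$, and from the second when $p=d$. Lemma 5 gives asymptotically indistinguishable mixtures whose values of $\partial^mr(x_0)$ differ by a constant times
$$b^{\beta-|m|}=n^{-\tau\lambda_*-\tau(2\alpha+4)\varepsilon}.$$
Since $\varepsilon>0$ is arbitrary, the proof is complete. □

## 5. Conclusions

Under A1–A4, Theorem 1 gives the minimax exponent for every partial derivative of order below $\beta$ and every interaction order of the mean. With a known design density, differentiating in more than $q$ distinct variables reduces the effect of the mean, and differentiating in $2q$ variables removes it. With an unknown rough density this benefit is lost, even though the densities in Lemma 5 converge uniformly to the uniform density.

The theorem does not identify the subpolynomial factors in the risk, and the estimators use $q$, $\alpha$, $\beta$ and the constants of the model. Adaptation to these quantities, and the transition between the two cases as $h$ becomes smoother, are not treated here.

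## References

1. Box, G. Signal-to-noise ratios, performance criteria, and transformations. *Technometrics* **1988**, *30*, 1–17.
2. Kou, J.; Zhang, H. Partial derivatives estimation of multivariate variance function in heteroscedastic model via wavelet method. *Axioms* **2024**, *13*, 69.
3. Hall, P.; Carroll, R.J. Variance function estimation in regression: The effect of estimating the mean. *J. R. Stat. Soc. Ser. B* **1989**, *51*, 3–14.
4. Wang, L.; Brown, L.D.; Cai, T.T.; Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Stat.* **2008**, *36*, 646–664.
5. Cai, T.T.; Levine, M.; Wang, L. Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivar. Anal.* **2009**, *100*, 126–136.
6. Robins, J.; Li, L.; Tchetgen, E.; van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collect.* **2008**, *2*, 335–421.
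7. Shen, Y.; Gao, C.; Witten, D.; Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* **2020**, *48*, 3589–3618.
8. Aronow, P.M.; Lopatto, P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
9. Dobriban, E.; Mukherjee, R.; Robins, J.M.; Wang, Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
10. Kennedy, E.H.; Balakrishnan, S.; Robins, J.M.; Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Ann. Stat.* **2024**, *52*, 793–816.
11. Hou, Y.; Li, Z. Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623, 2026.
12. Stone, C.J. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Stat.* **1994**, *22*, 118–171.
13. Kong, W.; Valiant, G. Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **2018**, *31*.
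14. Alpert, B.K. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **1993**, *24*, 246–262.
15. Bickel, P.J.; Ritov, Y. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **1988**, *50*, 381–393.
16. Polyak, B.T.; Juditsky, A.B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **1992**, *30*, 838–855.
17. Newey, W.K.; Robins, J.M. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
18. Karp, R.M.; Rabin, M.O. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* **1987**, *31*, 249–260.
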